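\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\dd}{\,\mathrm{d}}
\let\eps\varepsilon
\DeclareMathOperator{\Hh}{H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{Generalized incompressible flows, chronological sweeps and the complexity of Sinkhorn algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

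\begin{document}
\maketitle

\begin{abstract}
We determine the number of iterations needed by the Sinkhorn algorithm of Benamou, Carlier and Nenna for generalized incompressible flows, with $N$ time steps and a small noise $\eps$, on a convex domain or on the torus. The terminal configuration is an arbitrary map, enforced by a penalization of fixed strength, and the marginals are corrected in chronological order. From a natural starting point, the error on the optimal value after $l$ sweeps is $O(N/(\eps l))$. If $\eps$ is fixed too, every sweep contracts the relative entropy to the solution by a factor $1-c/N$. Conversely, for every terminal map and large $N$, there are starting points from which any order of updates needs a number of sweeps of order $N/\eps$. For Bredinger's problem on the torus, with an endpoint law of finite entropy, $O(N)$ sweeps reach any fixed accuracy, provided the multiplier of the endpoint constraint is truncated.
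\end{abstract}

\medskip
\textbf{MS Classification:} 76M30, 65K10, 49Q22.

\section{Introduction}

An ideal incompressible fluid filling a domain $\D$ obeys Euler's equations
\[
\partial_t u+(u\cdot\nabla)u+\nabla p=0,\qquad \mathrm{div}\,u=0,
\]
in which Arnold \cite{Arnold} recognized the geodesic equation of the group of volume-preserving diffeomorphisms. In Brenier's relaxation \cite{Brenier} of the corresponding boundary value problem, the unknown is a probability measure on paths $[0,T]\to\D$. It has to be uniform at each time, to have a given joint law $\pi$ at times $0$ and $T$, and to minimize the mean kinetic action. Replacing the action by the entropy relative to a Brownian motion of diffusivity $\eps$ gives the Bredinger problem of Arnaudon, Cruzeiro, L\'eonard and Zambrini \cite{ACLZ}, whose small noise limit is studied in \cite{BM}.

Benamou, Carlier and Nenna \cite{BCN} (see also \cite{BCCNP}) turned this into a numerical method. Incompressibility is imposed at $N+1$ equally spaced times only, and the resulting multi-marginal problem is solved by Sinkhorn's algorithm, which corrects the marginals one after the other in chronological order. We call such a pass a \emph{sweep}. When $\pi$ is carried by the graph of a map $X_T$, they propose to replace the endpoint constraint by a penalization $\beta\dist^2(x_N,X_T(x_0))$. In their experiments, the error decays geometrically in Hilbert's projective metric, but the number of sweeps grows with $N$. Since the fluid is recovered only as $N\to\infty$ and $\eps\to0$, the cost of the method depends on this growth.

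\smallskip

The available theory is far from explaining these observations. In continuous space, convergence of the multi-marginal algorithm was proved by Di Marino and Gerolin \cite{DMG}, and linear convergence by Carlier \cite{Carlier}; see also Eckstein and Lakhal \cite{EL}. The contraction factor in \cite{Carlier} is $1-e^{-O(N\|c\|_\infty/\eps)}/N$ for a cost $c$. Here $\|c\|_\infty$ is of order $N^2$, so the guaranteed number of sweeps is $e^{O(N^3/\eps)}$. For marginals with finite support, polynomial complexity bounds are known for greedy or randomized variants \cite{AB,Aug,FHKC,LHCJ}; they do not concern the chronological order. With two marginals, contraction rates which are polynomial in $\eps$ were obtained by Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV} and by Chiarini, Conforti, Greco and Tamanini \cite{CCGT}.

\smallskip

Our purpose is to find the true order of magnitude. Let $\D$ be a bounded convex domain or the flat torus, of size $\delta$, assume $\eps T\le\delta^2$, and set
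\[
\Theta:=\frac{\delta^2N}{\eps T},\qquad L:=\frac{\beta\delta^2}{\eps}.
\]
Let $G$ be the duality gap, which is the relative entropy of the solution with respect to the current iterate; $\eps G$ is the error on the optimal value. For the penalized problem, in any dimension and for any Borel map $X_T$, we prove the following.
\begin{itemize}
\item From a natural starting point, $G\le C(1+\beta T)L\,\Theta/l$ after $l$ sweeps, where $C$ depends on the dimension only (Theorem \ref{thm-poly}).
\item From the first sweep on, each sweep multiplies $G$ by at most $1-e^{-4L}/(C\Theta)$ (Theorem \ref{thm-lin}).
\item If $N$ is large in terms of $\beta T$ and $\D$, there are starting points with $G$ of order $L$ from which no order of updates can reduce $G$ by a certain fixed factor in fewer than a constant times $\Theta$ sweeps (Theorem \ref{thm-low}).
\end{itemize}
For a fixed penalization, the worst-case number of sweeps is thus of order $N/\eps$, and the chronological order is optimal up to a constant. The order does matter: the second statement is false by a factor $N^2$ if even indices are updated before odd ones. Finally, on the torus and for $\pi$ of finite entropy, $O(N)$ sweeps solve the constrained Bredinger problem to any fixed accuracy, if the multiplier of the endpoint constraint is truncated (Theorem \ref{thm-bred}).

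Some questions remain open. We do not treat the constrained algorithm without truncation, and the truncation level is not explicit. We do not know whether the factor $e^{-4L}$ in the linear rate can be made polynomial. The lower bound is about the worst starting point, not the usual one.

\smallskip

The main new tool is an inequality which bounds the gap by following a sweep along the arrow of time (Proposition \ref{prop-sweep}). It involves only the backward value functions, and not the individual multipliers, which are much harder to control. It can be seen as a nonlinear relative of the Xu--Zikatanov identity for subspace corrections \cite{XZ}, and its proof recalls the uniqueness argument of Lasry and Lions \cite{LL}. The value functions are then estimated by comparing the flow, which is not Markov, with a Markov chain, in the spirit of Holley and Stroock \cite{HS}. On each time step we use a variance inequality of Delalande \cite{Del}, which is also at the root of \cite{CDV}. No regularity of the pressure is needed.

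\smallskip

Section \ref{sec-set} describes the discrete problem and the algorithm, and section \ref{sec-est} contains the estimates for one time step and for one sweep. Convergence rates are derived in section \ref{sec-conv} and extended to Bredinger's problem in section \ref{sec-bred}. Section \ref{sec-low} deals with lower bounds.

\section{Time discretization and Sinkhorn algorithm}\label{sec-set}

From now on $\D$ is either a bounded convex open subset of $\R^d$ of diameter $\delta$, or $\T^d=\R^d/2\pi\Z^d$, in which case $\delta:=2\pi\sqrt d$. We write $\Leb$ or $\mathrm{d}x$ for the normalized Lebesgue measure on $\D$, and $\Var$ for the variance with respect to $\Leb$. We denote by $\Hh(\cdot|\cdot)$ the relative entropy and set $\TV(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$ and $\osc f:=\sup f-\inf f$. Let
\[
h:=\frac{\eps T}{N},\qquad \Theta:=\frac{\delta^2}{h}.
\]
We always assume $\eps T\le\delta^2$, so that $\Theta\ge N\ge1$. Unless otherwise stated, $C$ is a constant which depends only on $d$ and may change from line to line.

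As in \cite{BCN}, the kernel is $K(x,y)=\exp(-\dist^2(x,y)/2h)$ or, on the torus, the heat kernel at time $h$. Since $h\le\delta^2$, a suitable multiple of the latter lies between the former and $C$ times the former. In all cases $\osc\log K\le C_1\Theta$, for some $C_1=C_1(d)\ge1$.

We shall use the following existence result \cite{CL}. If a Borel function on $\D^m$ is bounded away from $0$ and $\infty$, it can be multiplied by a product $a_1(x_1)\cdots a_m(x_m)$ of functions with the same property so as to become a probability density with all marginals equal to $\Leb$. For $m=2$ this gives a doubly stochastic kernel $\Kb(x,y)=s(x)K(x,y)s'(y)$; on the torus it is a multiple of $K$. The equations for $s$ and $s'$ show that $\osc\log s$ and $\osc\log s'$ are at most $C_1\Theta$, whence $\osc\log\Kb\le3C_1\Theta$. We write $\Kb f(x):=\int\Kb(x,y)f(y)\dd y$. The Markov chain
\[
R:=\prod_{k=1}^N\Kb(x_{k-1},x_k)\dd x_0\cdots\mathrm{d}x_N
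\]
belongs to the set $\U_N$ of probability measures on $\D^{N+1}$ with all marginals equal to $\Leb$.

Given $L\ge0$ and a Borel \emph{weight} $B:\D^{N+1}\to[e^{-L},1]$, we consider
\begin{equation}\label{pb}
\inf_{\gamma\in\U_N}\ \Hh(\gamma|R)-\int\log B\dd\gamma .
\end{equation}
Up to the factor $\eps$ and an additive constant, the penalized problem of \cite[Section 5]{BCN} is the case
\begin{equation}\label{pen}
B=\exp\Big(-\frac\beta\eps\dist^2(x_N,X_T(x_0))\Big),\qquad L=\frac{\beta\delta^2}{\eps},\qquad NL=\beta T\,\Theta,
\end{equation}
with $X_T:\D\to\D$ Borel. Our theorems hold for any weight, even one depending on the whole path.

A family of \emph{potentials} is a family $a=(a_0,\dots,a_N)$ of Borel functions on $\D$, bounded away from $0$ and $\infty$. With it we associate
\[
\gamma_a:=\frac{B\prod_k a_k(x_k)}{Z_a}\,R,\qquad J(a):=\sum_{k=0}^N\int\log a_k\dd x-\log Z_a ,
\]
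where $Z_a$ is the normalizing constant. Multiplying some $a_k$ by a constant changes neither $\gamma_a$ nor $J(a)$, so we may always assume $Z_a=1$. The solution of \eqref{pb} is $\gamma^*=\gamma_{a^*}$, where $a^*$ is such that $\gamma_{a^*}\in\U_N$. The gap is
\[
G(a):=\Hh(\gamma^*|\gamma_a)=J(a^*)-J(a).
\]
\emph{Updating the index $k$} means replacing $a_k$ by $a_k/\rho$, where $\rho$ is the density of the $k$-th marginal of $\gamma_a$. This makes that marginal equal to $\Leb$ and increases $J$ by exactly $-\int\log\rho\dd x\ge0$. A \emph{sweep} updates the indices $0,1,\dots,N$ in this order.

We call $a$ \emph{regular} if
\[
\osc\log a_k\le6C_1\Theta+L,\qquad k=1,\dots,N.
\]
A potential which has just been updated satisfies this bound, since it is the reciprocal of an integral in which $x_k$ appears only through $B$ and at most two factors $\Kb$. Hence regularity is preserved by updates and holds after one sweep from any starting point. The families $a^*$ and $a\equiv1$ are regular.

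Removing the weight from $\gamma_a$ leaves a Markov chain $M_a$, the probability measure proportional to $\prod_ka_k(x_k)\,R$. Its transition from time $k-1$ to time $k$ is
\begin{equation}\label{trans}
\frac{\Kb(x,y)g_k(y)}{\Kb g_k(x)}\dd y,\qquad g_N:=a_N,\quad g_k:=a_k\,\Kb g_{k+1}.
\end{equation}
If $a$ is regular, then $\osc\log g_k\le C(\Theta+L)$ for $k\ge1$.

\begin{lem}\label{lem-gap}
One has $G(1)\le L$, and $|G(a)-\Hh(R|M_a)|\le L$ for every $a$.
\end{lem}

\begin{proof}
We have $\Hh(R|M_a)=\log\int\prod_ka_k\dd R-\sum_k\int\log a_k\dd x$. Since $e^{-L}\le B\le1$, it follows that $0\le J(a)+\Hh(R|M_a)\le L$. In particular $0\le J(1)\le J(a^*)\le L$, and both claims follow.
\end{proof}

On the torus, $a\equiv1$ is the starting point of \cite{BCN}. On a convex domain, their starting point corresponds to $K$ instead of $\Kb$. It is regular, and its gap is at most $L+CN\Theta$ by Lemma \ref{lem-gap}.

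\section{Entropy estimates}\label{sec-est}

Let $\ell(t):=e^t-1-t\ge0$. If $\mu$ and $e^U\mu$ are both probability measures, then $\Hh(\mu|e^U\mu)=\int\ell(U)\dd\mu$. We shall use the elementary inequalities
\begin{equation}\label{elem}
t^2\le(2+|t|)\,\ell(t),\qquad \log\int e^U\dd\mu-\int U\dd\mu\le\int\ell(U)\dd\mu ,
\end{equation}
the second of which holds for every probability measure $\mu$ and bounded $U$.

\subsection{One time step}

\begin{lem}\label{lem-edge}
Let $\sigma$ be a probability measure on $\D^2$ with density $f(x)\Kb(x,y)g(y)$, where $f,g$ are bounded away from $0$ and $\infty$. Assume that its second marginal is at least $\Leb/A$. If $|\psi(y)-\varphi(x)|\le m$ for all $x,y$, then
\[
\Var(\psi)\le CA\,(\Theta+m)\int\ell\big(\psi(y)-\varphi(x)\big)\dd\sigma .
\]
The same bound holds for $\Var(\varphi)$ if the first marginal is at least $\Leb/A$.
\end{lem}

\begin{proof}
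The two statements are symmetric, and we prove the first one. In the convex case, set $X:=\D$. The law of $x$ given $y$ has the form
\begin{equation}\label{expfam}
P_y(\mathrm{d}x)\propto e^{x\cdot y/h}\,\nu(\mathrm{d}x),
\end{equation}
where $\nu$ is a finite measure with a positive density on $X$.

In the periodic case, let $y$ vary in the cube $(0,2\pi)^d$, set $X:=(-2\pi,4\pi)^d$, and extend $f$ and $\varphi$ periodically. A multiple of $K(x,y)$ is comparable, within a factor $C$, to the sum of $e^{-|x'-y|^2/2h}$ over the $3^d$ copies $x'\in X$ of $x$. So the law of $x$ given $y$ is at least $1/C$ times the projection on $\T^d$ of a measure of the form \eqref{expfam}.

In both cases $y$ ranges in a convex set of diameter $\delta$, the diameter of $X$ is at most $3\delta$, and it is enough to prove
\[
\Var(\psi)\le C(\Theta+m)I,\qquad I:=\iint\ell\big(\psi(y)-\varphi(x)\big)P_y(\mathrm{d}x)\dd y .
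\]

\emph{Step 1.} For every family \eqref{expfam} and every bounded $v$, the function $F(y):=\int v\dd P_y$ satisfies
\begin{equation}\label{delalande}
\Var(F)\le C\Theta\int\Var_{P_y}(v)\dd y .
\end{equation}
This is the inequality of \cite{Del}; we recall a proof along the lines of \cite{DM}. Fix $\bar x\in X$ and set $\Psi(y):=\log\int e^{(x-\bar x)\cdot y/h}\dd\nu$. Then $\osc\Psi\le3\Theta$, $D^2\Psi=h^{-2}\Cov_{P_y}(x)>0$ and $\nabla F=h^{-1}\Cov_{P_y}(x,v)$. By the Cauchy--Schwarz inequality, $(D^2\Psi)^{-1}\nabla F\cdot\nabla F\le\Var_{P_y}(v)$.

The Brascamp--Lieb inequality \cite{BL} states that $\Var_\mu(F)\le\int(D^2V)^{-1}\nabla F\cdot\nabla F\dd\mu$ when $\mu\propto e^{-V}\mathrm{d}y$ on a convex set and $D^2V>0$. We apply it with $V=\Psi/\Theta$. Since $e^{-3}\Leb\le\mu\le e^3\Leb$, we get \eqref{delalande}.

\emph{Step 2.} Set $\Lambda_y(t):=\log\int e^{-t\varphi}\dd P_y$ and
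\[
q(y):=\Lambda_y(1)-\Lambda_y'(0)=\int_0^1(1-t)\Lambda_y''(t)\dd t .
\]
By \eqref{elem}, $\int q\dd y\le I$. Moreover $\int_0^{1/2}\Lambda_y''\le2q(y)$, so there is $t\in[0,1/2]$ with $\int\Lambda_y''(t)\dd y\le4I$. Step 1, applied with the measure $e^{-t\varphi}\nu$ and $v=-\varphi$, shows that $y\mapsto\Lambda_y'(t)$ has variance at most $C\Theta I$. Next,
\[
0\le\Lambda_y'(t)-\Lambda_y'(0)\le\min\big(2q(y),\,\osc\varphi\big),\qquad\osc\varphi\le2m,
\]
so the square of this difference has integral at most $4mI$. Thus $y\mapsto\Lambda'_y(0)$ has variance at most $C(\Theta+m)I$. Finally, $\psi(y)+\Lambda'_y(0)=\int(\psi(y)-\varphi)\dd P_y$, and by Jensen's inequality and \eqref{elem} the square of this function has integral at most $(2+m)I$.
\end{proof}

Given two families $a$ and $\tilde a$, with corresponding functions $g_k$ and $\tilde g_k$ in \eqref{trans}, we set
\[
u_k:=\log\frac{a_k}{\tilde a_k},\qquad\psi_k:=\log\frac{g_k}{\tilde g_k}.
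\]

\begin{lem}\label{lem-chain}
If $a$ and $\tilde a$ are regular and all one-time marginals of $M_{\tilde a}$ are at least $\Leb/A$, then
\[
\sum_{k=1}^N\big(\Var(\psi_k)+\Var(u_k)\big)\le CA\,(\Theta+L)\,\Hh(M_{\tilde a}|M_a).
\]
In particular, taking $\tilde a\equiv1$,
\begin{equation}\label{apriori}
\sum_{k=1}^N\big(\Var(\log g_k)+\Var(\log a_k)\big)\le C(\Theta+L)\,\Hh(R|M_a).
\end{equation}
\end{lem}

\begin{proof}
Let $\varphi_k:=\log(\Kb g_k/\Kb\tilde g_k)$, which lies between $\inf\psi_k$ and $\sup\psi_k$. The ratio of the $k$-th transitions of $M_a$ and $M_{\tilde a}$ is $e^{\psi_k(y)-\varphi_k(x)}$. By the chain rule for the entropy,
\[
\sum_{k=1}^N\int\ell\big(\psi_k(x_k)-\varphi_k(x_{k-1})\big)\dd M_{\tilde a}\le\Hh(M_{\tilde a}|M_a).
\]
Lemma \ref{lem-edge} applies to the law of $(x_{k-1},x_k)$ under $M_{\tilde a}$, with $m=\osc\psi_k\le C(\Theta+L)$, and bounds both $\Var(\psi_k)$ and $\Var(\varphi_k)$. It remains to note that $u_k=\psi_k-\varphi_{k+1}$ for $k<N$, and $u_N=\psi_N$.
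\end{proof}

\subsection{One sweep}

Let $a$ and $\tilde a$ be regular. In view of section \ref{sec-bred}, we allow $\tilde a$ to come with its own weight $\tilde B$, also valued in $[e^{-L},1]$. We normalize both families, so that $\gamma:=B\prod_ka_k\,R$ and $\tilde\gamma:=\tilde B\prod_k\tilde a_k\,R$ are probability measures.

Perform one sweep from $\gamma^{-1}:=\gamma$. Let $\gamma^k$ be the plan obtained after updating the index $k$, and let $\rho_k$ be the $k$-th marginal density of $\gamma^{k-1}$. Thus
\[
\gamma^{k-1}=\rho_k(x_k)\,\gamma^k,\qquad d_k:=-\int\log\rho_k\dd x,\qquad\Delta:=\sum_{k=0}^Nd_k,
\]
and $\Delta$ is the increase of $J$ during the sweep. We also define
\[
w_k:=\E_{M_a}[B\,|\,x_0,\dots,x_k],\qquad\tilde w_k:=\E_{M_{\tilde a}}[\tilde B\,|\,x_0,\dots,x_k],
\]
which take their values in $[e^{-L},1]$, and
\[
\zeta_k(x):=\E_{\gamma^k}\big[\log(w_k/\tilde w_k)\,\big|\,x_k=x\big]\in[-L,L].
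\]

\begin{prop}\label{prop-sweep}
The quantity
\[
S:=\sum_{k=0}^N\int\log\frac{\tilde a_k}{a_k}\dd x+\int\log\frac{\tilde B}{B}\dd\gamma^N
\]
satisfies
\begin{equation}\label{sweep1}
S\le2\Big(\Delta\sum_{k=1}^N\Var(\psi_k+\zeta_k)\Big)^{1/2}+C(\Theta+L)\Delta .
\end{equation}
Consequently,
\begin{equation}\label{sweep2}
S\le C\Delta^{1/2}\Big((\Theta+L)\big(\Hh(R|M_a)+\Hh(R|M_{\tilde a})\big)+NL^2\Big)^{1/2}+C(\Theta+L)\Delta .
\end{equation}
\end{prop}

\begin{proof}
Consider the backward functions
\[
F_k:=\E_R\Big[B\prod_{j\ge k}a_j(x_j)\,\Big|\,x_0,\dots,x_k\Big]=g_k(x_k)\,w_k,
\]
their analogues $\tilde F_k$, and $\Phi_k:=\log(F_k/\tilde F_k)$. Under $\gamma$, the law of $x_{k+1}$ given $x_0,\dots,x_k$ has density $a_k(x_k)\Kb(x_k,x_{k+1})F_{k+1}/F_k$. Therefore, for $k<N$,
\[
\Phi_k-u_k(x_k)=-\log\E_\gamma\big[e^{-\Phi_{k+1}}\,\big|\,x_0,\dots,x_k\big]\le\E_\gamma\big[\Phi_{k+1}\,\big|\,x_0,\dots,x_k\big].
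\]

We now use the chronological order. The density of $\gamma^k$ with respect to $\gamma$ depends only on $x_0,\dots,x_k$, so these two plans have the same conditional law given $x_0,\dots,x_k$. Moreover, the $k$-th marginal of $\gamma^k$ is $\Leb$. Integrating the previous inequality against $\gamma^k$ thus gives
\[
\int\Phi_k\dd\gamma^k-\int u_k\dd x\le\int\Phi_{k+1}\dd\gamma^k,\qquad k<N,
\]
whereas $\int\Phi_N\dd\gamma^N-\int u_N\dd x=\int\log(B/\tilde B)\dd\gamma^N$. Adding these relations, we find
\[
S\le-\int\Phi_0\dd\gamma^0+\sum_{k=1}^N\int\Phi_k\dd(\gamma^{k-1}-\gamma^k).
\]
Since $F_0=\rho_0$ and $\tilde F_0$ is a probability density, the first term is at most $d_0$. The conditional expectation of $\Phi_k$ given $x_k$ under $\gamma^k$ is $\psi_k+\zeta_k$. Hence
\begin{equation}\label{key}
S\le d_0+\sum_{k=1}^N\int(\rho_k-1)(\psi_k+\zeta_k)\dd x .
\end{equation}

Write $\rho_k-1=2(\sqrt{\rho_k}-1)+(\sqrt{\rho_k}-1)^2$, and recall that $\int(\sqrt{\rho_k}-1)^2\dd x\le d_k$. For any bounded $f$, after subtracting its mean, we obtain
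\[
\int(\rho_k-1)f\dd x\le2\sqrt{d_k\Var(f)}+d_k\osc f .
\]
As $\osc(\psi_k+\zeta_k)\le C(\Theta+L)$, \eqref{sweep1} follows from \eqref{key} and the Cauchy--Schwarz inequality. To get \eqref{sweep2}, use $\psi_k=\log g_k-\log\tilde g_k$, the bound $|\zeta_k|\le L$, and \eqref{apriori} for $a$ and for $\tilde a$.
\end{proof}

\section{Convergence of chronological sweeps}\label{sec-conv}

In this section we take $\tilde a=a^*$ and $\tilde B=B$. Then $S=G(a)$ and $\Delta=G(a)-G(a^+)$, where $a^+$ denotes the result of one sweep from $a$.

\subsection{A bound which is polynomial in all parameters}

\begin{thm}\label{thm-poly}
Starting from $a\equiv1$, the potentials $a^{(l)}$ obtained after $l\ge1$ sweeps satisfy
\[
G(a^{(l)})\le C\,\frac{\Theta L+NL^2}{l}.
\]
Starting from any regular $a$, and given $0<\eta\le G(a)$, the gap is at most $\eta$ after at most
\[
C\Big((\Theta+L)\log\frac{2G(a)}{\eta}+\frac{\Theta L+NL^2}{\eta}\Big)
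\]
sweeps.
\end{thm}

\begin{proof}
Let $a$ be regular with $G:=G(a)>0$, and set $Y:=\Theta L+NL^2$. By Lemma \ref{lem-gap}, $\Hh(R|M_a)\le G+L$ and $\Hh(R|M_{a^*})\le L$. So \eqref{sweep2} gives
\[
G\le C\Delta^{1/2}\big((\Theta+L)G+Y\big)^{1/2}+C(\Theta+L)\Delta .
\]
One of the two terms on the right is at least $G/2$. In either case,
\begin{equation}\label{decr}
G(a)-G(a^+)\ge\frac1C\,\frac{G^2}{(\Theta+L)G+Y}.
\end{equation}
From $a\equiv1$ we always have $G\le L$, so the denominator is at most $2Y$. Then $1/G$ increases by at least $1/(CY)$ at each sweep, which proves the first claim. In general, \eqref{decr} shows that the gap can stay in an interval $(t,2t]$ for at most $C(\Theta+L+Y/t)$ sweeps. Summing over $t=\eta,2\eta,4\eta,\dots$ gives the second claim.
\end{proof}

For the penalization \eqref{pen}, the error on the optimal value, measured in units of action, is therefore
\[
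\eps\,G(a^{(l)})\le C\,\frac{\delta^4\beta(1+\beta T)}{T}\cdot\frac{N}{\eps\,l},
\]
uniformly in $X_T$. On a convex domain, the starting point of \cite{BCN} costs only a logarithmic factor more.

\subsection{Linear convergence}

\begin{thm}\label{thm-lin}
For every regular $a$,
\[
G(a^+)\le\Big(1-\frac{e^{-4L}}{C\Theta}\Big)G(a).
\]
\end{thm}

\begin{proof}
Write $G=G(a)$, $M=M_a$ and $M^*=M_{a^*}$. Since $M^*$ is proportional to $\gamma^*/B$,
\[
e^{-L}\gamma^*\le M^*\le e^L\gamma^* .
\]
In particular, the one-time marginals of $M^*$ are at least $e^{-L}\Leb$. Let $U:=\log(\mathrm{d}\gamma_a/\mathrm{d}\gamma^*)$. Then $M$ is proportional to $e^UM^*$, so by \eqref{elem},
\begin{equation}\label{hs}
\Hh(M^*|M)\le\int\ell(U)\dd M^*\le e^L\int\ell(U)\dd\gamma^*=e^LG .
\end{equation}
Lemma \ref{lem-chain} with $A=e^L$, together with $\Theta+L\le e^L\Theta$, yields
\begin{equation}\label{growth}
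\sum_{k=1}^N\big(\Var(\psi_k)+\Var(u_k)\big)\le Ce^{3L}\,\Theta\,G .
\end{equation}

It remains to estimate $\zeta_k$. Let $M_{k,x}$ and $M^*_{k,x}$ be the laws of $(x_k,\dots,x_N)$ given $x_k=x$ under the two chains. By the Markov property, $w_k$ and $\tilde w_k$ are the integrals of the same function $B(x_0,\dots,x_{k-1},\cdot)$ against $M_{k,x_k}$ and $M^*_{k,x_k}$. Both are at least $e^{-L}$, and therefore
\[
|\zeta_k(x)|\le e^L\,\TV(M^*_{k,x},M_{k,x}).
\]
Pinsker's inequality, the lower bound on the marginals of $M^*$, the chain rule and \eqref{hs} give successively
\[
\int\zeta_k^2\dd x\le e^{2L}\int\Hh(M^*_{k,x}|M_{k,x})\dd x\le e^{3L}\Hh(M^*|M)\le e^{4L}G .
\]
Since $N\le\Theta$, we conclude that $\sum_k\Var(\psi_k+\zeta_k)\le Ce^{4L}\Theta G$. Now \eqref{sweep1} reads
\[
G\le C\big(e^{4L}\Theta\,G\Delta\big)^{1/2}+Ce^L\Theta\Delta,
\]
whence $G\le Ce^{4L}\Theta\Delta$.
\end{proof}

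\begin{rem}[Stopping criterion]
The computations of \cite{BCN} are stopped when the Hilbert distance $\sum_k\osc\log(a^{(l+1)}_k/a^{(l)}_k)$ falls below a tolerance $\eta\le1/2$. Let $B$ be given by \eqref{pen}. After one sweep, each $u_k$ with $k\ge1$ is Lipschitz with constant $\lambda/\delta$, where $\lambda=C(\Theta+L)$. Integrating over a homothetic copy of $\D$ (or of a fundamental cube) placed at an extremum, one gets
\[
\osc u_k\le C\lambda^{d/(d+2)}\Var(u_k)^{1/(d+2)}.
\]
Besides, the updated $u_0$ has oscillation at most $\sum_{k\ge1}\osc u_k$. By \eqref{growth} and Theorem \ref{thm-lin}, starting from $a\equiv1$ or from the starting point of \cite{BCN}, the criterion is met after at most $C_L\Theta\log(\Theta/\eta)$ sweeps, where $C_L$ depends only on $d$ and $L$.
\end{rem}

\begin{rem}[Grids]
The proofs of both theorems use the kernel only through its comparison with the Gaussian one. A uniform grid on a cube or on the torus amounts to a piecewise constant kernel, for which this comparison persists if the cells have diameter at most $h/\delta$. The theorems then hold with constants independent of the grid. This does not cover grids with mesh of order $\sqrt h$.
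\end{rem}

\section{Bredinger's problem in the periodic case}\label{sec-bred}

Let $\D=\T^d$ and let $K$ be the heat kernel. Then $R$ is the law of the reversible Brownian motion $R_\eps$ sampled at the times $kT/N$. Let $\pi$ be a probability measure on $\D^2$ with both marginals equal to $\Leb$ and $\Hh(\pi|\Leb\otimes\Leb)<\infty$. Denoting by $\gamma_{0,N}$ the law of $(x_0,x_N)$ under $\gamma$, the time-discretized Bredinger problem is
\begin{equation}\label{bred}
V_N:=\min\big\{\Hh(\gamma|R)\;:\;\gamma\in\U_N,\ \gamma_{0,N}=\pi\big\},
\end{equation}
and we call $\gamma_N^*$ its solution. Let $V_\infty$ be the minimum of $\Hh(Q|R_\eps)$ over path measures which are uniform at all times and have endpoint law $\pi$. Then $V_N\le V_\infty$, and $V_\infty<\infty$ by \cite[Corollary 5.2]{ACLZ}.

The weight is now an unknown $b(x_0,x_N)$. We write $\gamma_{a,b}$ for the corresponding plan and $Z_{a,b}$ for its normalizing constant, and set
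\[
J(a,b):=\sum_{k=0}^N\int\log a_k\dd x+\int\log b\dd\pi-\log Z_{a,b},
\]
so that $\Hh(\gamma^*_N|\gamma_{a,b})=V_N-J(a,b)$. Fix $L\ge1$ and start from $a\equiv1$, $b\equiv1$. One iteration consists of a sweep with the weight $b$, followed by the truncated update
\begin{equation}\label{clip}
b^+:=\min\Big(1,\ \max\Big(e^{-L},\ b\,\frac{\mathrm{d}\pi}{\mathrm{d}\nu}\Big)\Big),
\end{equation}
where $\nu$ is the endpoint law at the end of the sweep. Without the truncation, \eqref{clip} is the usual Sinkhorn update for the endpoint constraint.

\begin{thm}\label{thm-bred}
There is a function $\omega$, depending only on $\pi$, $\eps$ and $T$, with $\omega(L)\to0$ as $L\to\infty$, such that for all $N\ge1$ and $L\ge1$ the plan $\gamma^{(l)}$ obtained after $l\ge1$ iterations satisfies
\[
\Hh(\gamma_N^*|\gamma^{(l)})\le\omega(L)+C\,\frac{\Theta L+NL^2}{l}.
\]
In particular, any given accuracy is reached in $O(N)$ iterations, with a truncation level independent of $N$.
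\end{thm}

\begin{proof}
Let $V_{N,L}$ be the supremum of $J(a,b)$ under the constraint $e^{-L}\le b\le1$. As in Lemma \ref{lem-gap}, this constraint implies
\begin{equation}\label{box}
J(a,b)+\Hh(R|M_a)\le L .
\end{equation}
In particular $0=J(1,1)\le V_{N,L}\le L$.

\emph{Step 1: convergence to $V_{N,L}$.} Call $\lambda$ admissible if $e^{-L}\le be^\lambda\le1$. The function $\lambda=\log(b^+/b)$ maximizes, pointwise,
\[
\int\lambda\dd\pi-\int(e^\lambda-1)\dd\nu
\]
among admissible functions. Let $d'\ge0$ be the maximum. Since $\log t\le t-1$, the update \eqref{clip} increases $J$ by at least $d'$. So one iteration increases $J$ by at least $\Delta+d'$, and $J\ge0$ along the algorithm.

Let $(a,b)$ be the current iterate. Let $\tilde b$ take values in $[e^{-L},1]$, and let $\tilde a$ maximize $J(\cdot,\tilde b)$, so that $\tilde a$ is regular. Assume $J(\tilde a,\tilde b)\ge J(a,b)$. With $\tilde\lambda:=\log(\tilde b/b)$ and $S$ as in Proposition \ref{prop-sweep},
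\[
J(\tilde a,\tilde b)-J(a,b)=S+S',\qquad S':=\int\tilde\lambda\dd(\pi-\nu)\le2L .
\]
If $S'>0$, take $t:=S'/(2L^2)\le1/L\le1$. Then $t\tilde\lambda$ is admissible and $|t\tilde\lambda|\le1$, so
\[
d'\ge tS'-\int\ell(t\tilde\lambda)\dd\nu\ge tS'-t^2L^2=\frac{S'^2}{4L^2}.
\]
Thus $S'\le2L\sqrt{d'}$ in all cases. By \eqref{box}, both entropies in \eqref{sweep2} are at most $L$. Taking the supremum over $\tilde b$, we see that $G_L:=V_{N,L}-J(a,b)$ satisfies
\[
G_L\le C\big((\Theta L+NL^2)(\Delta+d')\big)^{1/2}+C(\Theta+L)\Delta .
\]
Since $G_L\le L$, the argument used for Theorem \ref{thm-poly} gives $G_L\le C(\Theta L+NL^2)/l$ after $l$ iterations.

\emph{Step 2: $\omega(L):=\sup_N(V_N-V_{N,L})$ tends to $0$.} For fixed $b$,
\[
\max_aJ(a,b)=\min_{\gamma\in\U_N}\Big\{\Hh(\gamma|R)+\int\log b\dd(\pi-\gamma_{0,N})\Big\}.
\]
Comparison with $R$ shows that the minimizer belongs to $\{\gamma\in\U_N:\Hh(\gamma|R)\le L\}$, which is convex and weakly compact in $L^1(R)$. The expression in braces is convex and weakly lower semicontinuous in $\gamma$, and affine in $\log b$. The minimax theorem \cite{Fan} therefore provides $\gamma\in\U_N$ with
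\begin{equation}\label{minimax}
V_{N,L}=\Hh(\gamma|R)+L\,\TV(\gamma_{0,N},\pi).
\end{equation}

Assume that $V_{N_i,L_i}\le V_{N_i}-\eta$ for some $\eta>0$ and $L_i\to\infty$. Passing to a subsequence, $N_i$ is constant or tends to infinity. Let $\gamma_i$ be given by \eqref{minimax}. Inserting Brownian bridges turns it into a path measure $Q_i$ with $\Hh(Q_i|R_\eps)=\Hh(\gamma_i|R)$, as in \cite[Section 4]{BCN}. Thus $\Hh(Q_i|R_\eps)\le V_{N_i}-\eta\le V_\infty-\eta$, and the endpoint law of $Q_i$ is within $V_\infty/L_i$ of $\pi$ in total variation.

Sublevel sets of the entropy are compact, so a subsequence of $Q_i$ converges weakly to some $Q$ with endpoint law $\pi$. If $N_i=N$ is constant, $Q$ is uniform at the times $kT/N$ and $\Hh(Q|R_\eps)\le V_N-\eta$, which is impossible. If $N_i\to\infty$, then by tightness and continuity of paths $Q$ is uniform at all times, and $\Hh(Q|R_\eps)\le V_\infty-\eta$, which is impossible as well.
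\end{proof}

\section{Lower bounds}\label{sec-low}

\subsection{Arbitrary data and arbitrary order}

We return to problem \eqref{pb}. The reason for the next result is that potentials can be far from optimal while the gap is moderate, whereas each update moves them only slightly.

\begin{thm}\label{thm-low}
There is $\theta\in(0,1/2)$, depending only on $\D$, with the following property. Let $B$ be any weight with $L\le\Theta$, and let $E>0$ satisfy $L/\theta\le E\le\theta N\Theta$. Then there is a regular family $a$ with $G(a)\le E$ such that, after any sequence of at most $\theta N\Theta$ updates, the gap is still larger than $\theta E$.
\end{thm}

\begin{proof}
In this proof constants depend on $\D$. Let $\chi(x):=x^1/\delta$ in the convex case and $\chi(x):=\cos x^1$ on the torus, where $x^1$ is the first coordinate. We claim that for some $C_2\ge1$ and all $t\ge0$,
\begin{equation}\label{tilt}
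\int\big(\log\Kb e^{t\chi}-t\chi\big)\dd x\le C_2\,\frac{t^2}{\Theta}.
\end{equation}

On the torus, Jensen's inequality and the symmetry of $\Kb$ bound the left-hand side by
\[
\log\iint\cosh\big(t(\chi(y)-\chi(x))\big)\Kb(x,y)\dd x\dd y .
\]
For both kernels, the distance from $x^1$ to $y^1$ is stochastically dominated by the modulus of a centered Gaussian variable of variance $h$. So this quantity is at most $t^2h/2$.

In the convex case, $\Kb(x,y)\dd y=e^{x\cdot y/h-\Psi(x)}\nu(\mathrm{d}y)$ for a measure $\nu$ on $\D$. The function $\Psi$ is defined and convex on $\R^d$, and $\osc\partial_1\Psi\le\delta/h$. Let $\tau:=th/\delta$. Since $\int\Kb\chi\dd x=\int\chi\dd x$, the left-hand side of \eqref{tilt} equals
\[
\int_\D\big(\Psi(x+\tau e_1)-\Psi(x)-\tau\partial_1\Psi(x)\big)\dd x .
\]
The integrand is nonnegative, and its integral over a whole line parallel to $e_1$ is at most $\tau^2\delta/(2h)=t^2\delta/(2\Theta)$. This proves \eqref{tilt}.

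Choose $t$ such that $C_2t^2N/\Theta=E/2$; then $t\le\Theta$. Set $a_k:=e^{t\chi}$ for odd $k$, $a_k:=1/\Kb e^{t\chi}$ for even $k<N$, and $a_N:=1$ if $N$ is even. This family is regular. The chain $M_a$ starts from $\Leb$. Its transitions are those of $R$, tilted by $e^{t\chi}$ at odd times. By \eqref{tilt}, $\Hh(R|M_a)\le E/2$, and Lemma \ref{lem-gap} gives $G(a)\le E/2+L\le E$.

Let $[f]:=\inf_{c\in\R}\int|f-c|\dd x$ and $W(a):=\sum_{k=1}^N[\log a_k]$. Initially,
\[
W(a)\ge\tfrac12Nt\,[\chi]=c_1\sqrt{N\Theta E}
\]
for some $c_1>0$. Consider an update with marginal density $\rho$ and gain $e=-\int\log\rho\dd x$. It changes $W$ by at most
\[
\int|\log\rho|\dd x=e+2\int(\log\rho)_+\dd x\le e+\int|\rho-1|\dd x\le e+\sqrt{2e}.
\]
The gains add up to at most $E$. Hence the family $a'$ obtained after $n$ updates satisfies
\[
W(a')\ge c_1\sqrt{N\Theta E}-E-\sqrt{2nE}.
\]
If $G(a')\le\theta E$, then $\Hh(R|M_{a'})\le2\theta E$ by Lemma \ref{lem-gap}. Since $a'$ is regular and $L\le\Theta$, \eqref{apriori} gives $W(a')\le C\sqrt{\theta N\Theta E}$. If also $n\le\theta N\Theta$, we obtain $c_1\le(C+1+\sqrt2)\sqrt\theta$, which is false for $\theta$ small enough.
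\end{proof}

A sweep consists of $N+1$ updates. So, under the assumptions of Theorem \ref{thm-low}, a contraction factor valid for all regular families cannot be better than $1-C/\Theta$, with $C$ depending on $\D$. The dependence on $N$ in Theorem \ref{thm-lin} is thus optimal for every weight.

For the penalization \eqref{pen} with $0<\beta T\le\min(N,\theta^2N^2)$, we may take $E=L/\theta$. By Theorems \ref{thm-poly} and \ref{thm-low}, the number of sweeps needed to bring the gap from $L/\theta$ down to $L$, from the worst regular starting point, lies between
\[
\frac\theta2\,\frac{\delta^2N}{\eps T}\qquad\text{and}\qquad C(1+\beta T)\,\frac{\delta^2N}{\eps T},
\]
where $\theta$ and $C$ depend only on $\D$. This holds for every $X_T$ and every $\eps\le\delta^2/T$.

\subsection{Two examples}

Take $\D=\T^d$, the heat kernel, $B\equiv1$ and $N\ge2$, so that $a^*\equiv1$. Let $\chi:=\sqrt2\cos x^1$ and $r:=e^{-h/2}$, so that $\Kb\chi=r\chi$. Let $\mathsf A$ be the matrix $(r^{|j-k|})_{0\le j,k\le N}$. For $a_k=\exp(tz_k\chi)$ with $z\in\R^{N+1}$ and $t\to0$,
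\[
G(a)=\tfrac12t^2\,z\cdot\mathsf Az+o(t^2).
\]
To first order in $t$, updating the index $k$ adds $v_k=-(\mathsf Az)_k$ to $z_k$, and the gain is $\frac12t^2v_k^2+o(t^2)$.

\begin{rem}[The order matters]
Update all even indices in increasing order, and then all odd ones. The increments $v$ satisfy $\mathsf Az=-f$, where $f_k$ is the sum of $r^{|j-k|}v_j$ over the indices $j$ updated no later than $k$. Choose $z$ so that $v_j=1$ for even $j$ and $v_j=0$ for odd $j$. For even $k<N$,
\[
f_{k+1}-rf_k=\sum_{j\text{ even},\ j>k}r^{j-k-1}\ge e^{-\eps T/2}\Big\lfloor\frac{N-k}2\Big\rfloor .
\]
The classical expression of $\mathsf A^{-1}$ then gives
\[
z\cdot\mathsf Az=f\cdot\mathsf A^{-1}f=f_0^2+\sum_{k=0}^{N-1}\frac{(f_{k+1}-rf_k)^2}{1-r^2}\ge\frac{N^3}{Ch},
\]
whereas $|v|^2\le N+1$. For small $t$, such a pass multiplies the gap by at least $1-C/(N^2\Theta)$, in contrast with Theorem \ref{thm-lin}. A loss of $N^2$ for cyclic orders is familiar in coordinate descent \cite{SY}.
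\end{rem}

\begin{rem}[Hilbert's metric]
The experiments of \cite{BCN} suggest that a sweep is a contraction for the sum of the Hilbert metrics of the potentials. This is not true in general. A sweep from $z=(0,\dots,0,1)$ produces
\[
z'_0=-r^N,\qquad z'_k=-(1-r^2)r^{N-k}\quad(0<k<N),\qquad z'_N=r^2 .
\]
Even without the index $0$, we get $\sum_{k\ge1}|z_k'|=r+2r^2-r^N-r^{N+1}$, which tends to $3-2e^{-\eps T/2}>1$ as $N\to\infty$. So the Hilbert distance to the solution can increase during a sweep.
\end{rem}

\end{document}
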